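\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Sharp comparisons of second-largest and other order statistics under Archimedean copulas with log-concave generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Das and Kayal (2021) assert that, if one of two ordered Archimedean copulas has a log-concave generator, then the smaller copula gives the more reliable $2$-out-of-$n$ system. We show that this is false and determine the size of the loss. Let $n\ge3$ and let the two samples have the same, possibly heterogeneous, margins. If the larger copula has a log-concave generator, the smaller one retains at least the fraction $(n-2)/(n-1)$ of the reliability. If the larger copula is the independence copula, the usual stochastic order is restored by raising the marginal distribution functions of the dependent sample to the power $\sqrt{(n-1)/(n-2)}$. Both constants are best possible. For $k$-out-of-$n$ systems with $2\le k<n$, the best fraction for a log-concave generator against independence is $\prod_{j=0}^{k-1}(1-j/(n-1))$. For identically distributed components, we find exactly which changes of size and shape compensate for every Archimedean copula below the independence copula. In particular, $\lfloor k/2\rfloor$ extra components suffice (two if $k=3$), and no smaller number suffices for all system sizes.
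\\\\
\noindent{\bf Keywords:} Second-largest order statistics; $k$-out-of-$n$ systems; stochastic order; Archimedean copula; negative dependence; sharp bounds.
\\\\
{\bf Mathematics Subject Classification:} 60E15; 62H05; 90B25.

\section{Introduction}

A stochastic order ranks two systems at all mission times simultaneously. When a change in the dependence between components destroys such a ranking, a quantitative question remains. One wants to know how much reliability can be lost, and what improvement of the components, or how many additional components, will make up for it.

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of the lifetimes $X_1,\dots,X_n$. A $k$-out-of-$n$ system works while at least $k$ components work, so its lifetime is $X_{n-k+1:n}$. For $k=1$ the distribution function of this lifetime is a value of the copula, and a smaller copula gives a better system. For $k\ge2$ it is a combination of copula values with both signs.

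\cite{LF} compared maxima under two Archimedean copulas through super-additivity of the composed generators. \cite{FLL} and \cite{Lv} compared second smallest or second-largest order statistics of heterogeneous samples with a common generator. \cite{T} treated coherent systems with arbitrary copulas, assuming that the two distortion functions are ordered. Recently, \cite{AHO} allowed two generators for series and parallel systems, and used a common copula for the intermediate systems. \cite{MN} found the pointwise smallest Archimedean copula in each dimension, which gives a sharp bound for the maximum.

\cite{DK} studied $2$-out-of-$n$ systems in the exponentiated location-scale model. With a common location and shape, its margins are
\begin{equation}\label{els}
F_i(x)=\left[F_b\left(\frac{x-\lambda}{\theta_i}\right)\right]^{\alpha},\qquad x>\lambda,\quad \alpha,\theta_i>0,
\end{equation}
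where $F_b$ is a baseline distribution function. Their Theorem 3.8 allows two generators, one of them log-concave. Its proof uses the claim that a smaller copula gives a stochastically larger second-largest order statistic. Both the claim and the theorem are false (Counterexample \ref{cex1}). We prove the following optimal substitutes, in which
\[
(x)_k=x(x-1)\cdots(x-k+1),\qquad c_{n,k}=\frac{(n-1)_k}{(n-1)^k},\qquad 2\le k<n .
\]
\begin{itemize}
\item Let $k=2$, let the margins be arbitrary and let the larger copula have a log-concave generator. The smaller copula retains at least the fraction $c_{n,2}=(n-2)/(n-1)$ of the reliability (Theorem \ref{thfactor}). If its generator admits one more dimension, a single extra component, at least as strong as the others, restores the stochastic order (Theorem \ref{thspare}).
\item Let $k=2$, let the margins be arbitrary and let the larger copula be the independence copula. The order is restored by dividing the shape parameters of the dependent sample by $\sqrt{c_{n,2}}$ (Theorem \ref{thshape}).
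\item For every $k$ and arbitrary margins, a log-concave generator retains at least the fraction $c_{n,k}$ of the reliability under independence (Theorem \ref{thk}).
\item For every $k$ and identical margins $F$, the $k$-out-of-$n$ system outperforms an independent $k$-out-of-$m$ system with margins $F^\gamma$, $k\le m\le n$, under all Archimedean copulas below independence if and only if $\gamma^k(m)_k\le c_{n,k}(n)_k$ (Theorem \ref{thiff}).
\end{itemize}
We are not aware of earlier sharp bounds of this kind for $k\ge2$. Measuring a loss by a number of extra participants is an idea from auction theory \citep{BK}. A criterion that, like our last one, is decided at one end of the support was found for independent exponential samples by \cite{BP06}.

Section 2 collects definitions and tools. Section 3 contains the comparisons, first for $2$-out-of-$n$ and then for $k$-out-of-$n$ systems. Section 4 concludes.

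Throughout, $n\ge3$ and $d=n-1$. Lifetimes are nonnegative with continuous distribution functions, monotonicity is meant in the weak sense, and $x_+=\max(x,0)$.

\section{Background}

This section states the known results that we use and derives two formulas for the system reliability.

\subsection{Stochastic orderings}
We write $F_X$ and $\bar F_X=1-F_X$ for the distribution and survival functions of $X$.
\begin{definition}
$X$ is smaller than $Y$ in the usual stochastic order, written $X\le_{st}Y$, if $\bar F_X(x)\le\bar F_Y(x)$ for all $x$.
\end{definition}
A general reference is \cite{SS}. We also use inequalities of the form $\bar F_Y\ge c\bar F_X$, which imply $EY\ge c\,EX$.

\subsection{Majorization and related orders}
\begin{definition}
Let $\bm x,\bm y\in(0,\infty)^k$. We write
\begin{itemize}
\item $\bm x\succeq^w\bm y$ (weak supermajorization) if $\sum_{l\le i}x_{l:k}\le\sum_{l\le i}y_{l:k}$ for $i=1,\dots,k$;
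\item $\bm x\succeq^p\bm y$ (the $p$-larger order) if $\prod_{l\le i}x_{l:k}\le\prod_{l\le i}y_{l:k}$ for $i=1,\dots,k$.
\end{itemize}
\end{definition}

\begin{lemma}[\citealp{MOA}, 3.A.8 and 5.A.2]\label{lemMO}
Let $h:(0,\infty)\to[0,\infty)$ be increasing and concave, and let $\Phi$ be increasing and Schur-concave on $[0,\infty)^n$. If $\bm x\succeq^w\bm y$, then $\Phi(h(x_1),\dots,h(x_n))\le\Phi(h(y_1),\dots,h(y_n))$.
\end{lemma}

\begin{lemma}[\citealp{BP99}]\label{lemBP}
Let $E_1,\dots,E_k$ be independent standard exponential variables. If $\bm x\succeq^p\bm y$, then $\sum_jE_j/y_j\le_{st}\sum_jE_j/x_j$.
\end{lemma}

\subsection{Copula}
Let $\psi:[0,\infty)\to[0,1]$ be continuous and decreasing, strictly so where it is positive, with $\psi(0)=1$ and $\psi(\infty)=0$. Put $\phi(u)=\inf\{x:\psi(x)\le u\}$. We call $\psi$ an \emph{$n$-generator} if
\[
C_\psi(\bm u)=\psi(\phi(u_1)+\cdots+\phi(u_n))
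\]
is a copula. We write $\bm X\sim(F_1,\dots,F_n;\psi)$ if $\bm X$ has this copula and margins $F_i$.

\begin{lemma}[\citealp{MN}]\label{lemMN}
The function $\psi$ is an $n$-generator if and only if $\psi(x)=E(1-x/R)_+^{d}$ for a positive random variable $R$. In that case, if $(D_1,\dots,D_n)$ is uniform on the unit simplex and independent of $R$, then $(\psi(RD_1),\dots,\psi(RD_n))$ has distribution function $C_\psi$.
\end{lemma}

By Minkowski's inequality, $\psi^{1/d}$ is therefore convex. Two generators will recur:
\[
\psi_0(x)=e^{-x}\qquad\mbox{and}\qquad\psi_*(x)=(1-x)_+^d .
\]
The first gives independence and the second gives the smallest Archimedean copula of \cite{MN}. Both are log-concave.

If $\phi_2\circ\psi_1$ is sub-additive, then $C_{\psi_2}(\bm u)\le\psi_1(\sum_i\phi_1(u_i))$ for any number of arguments. This is the case for $(\psi_1,\psi_2)=(\psi_0,\psi_*)$, since $1-e^{-x/d}$ is concave and vanishes at $0$. We call $\psi$ \emph{submultiplicative} if $\psi(x+y)\le\psi(x)\psi(y)$ for all $x,y\ge0$, that is, if $C_\psi(\bm u)\le u_1\cdots u_n$. Every log-concave generator is submultiplicative.

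For $\bm U\sim C_\psi$, let $Q_k(\bm u;\psi)$ be the probability that at least $k$ of the events $\{U_i>u_i\}$ occur. If $\bm X\sim(F_1,\dots,F_n;\psi)$, then
\[
\bar F_{X_{n-k+1:n}}(x)=Q_k(\bm u;\psi),\qquad u_i=F_i(x).
\]
Since $Q_k$ is continuous in $\bm u$, we assume $u_i>0$ in all proofs.

For $\bm t\in[0,\infty)^n$ with sum $S$, define
\[
\Delta_{\bm t}h=h(0)-\sum_{i=1}^nh(S-t_i)+d\,h(S).
\]
Summing the inequalities $h(S-t_i)\le(t_i/S)h(0)+(1-t_i/S)h(S)$ shows that
\begin{equation}\label{cvx}
\Delta_{\bm t}h\ge0\quad\mbox{if $h$ is convex on $[0,S]$.}
\end{equation}
Let $\bm u^{(i)}$ be $\bm u$ with $u_i$ replaced by $1$. With $t_i=\phi(u_i)$,
\begin{equation}\label{Q2}
Q_2(\bm u;\psi)=1-\sum_{i=1}^nC_\psi(\bm u^{(i)})+d\,C_\psi(\bm u)=\Delta_{\bm t}\psi .
\end{equation}

For $1\le k\le d$, put $f_k(y)=(d)_k\,E[R^{-k}(1-y/R)^{d-k};\,R>y]$. For a set $I=\{i_1<\cdots<i_k\}$ and $\bm s\in\mathcal B_I=\prod_j[0,t_{i_j}]$, put
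\[
y_j=s_1+\cdots+s_j+\sum_{i<i_j,\ i\notin I}t_i,\qquad j=1,\dots,k.
\]
By inclusion--exclusion, the probability that $I$ consists of the first $k$ indices with $U_i>u_i$ is a $k$th difference of $\psi$ with steps $t_{i_1},\dots,t_{i_k}$. For each function $(1-x/R)_+^d$, this difference is an integral of the $k$th derivative. Taking expectations gives
\begin{equation}\label{Qk}
Q_k(\bm u;\psi)=\sum_{|I|=k}\int_{\mathcal B_I}f_k(y_k)\,\mathrm d\bm s .
\end{equation}
Now let all $p_i=1-u_i>0$ tend to $0$. For $\psi_*$ we have $t_i\sim p_i/d$ and $f_k(y_k)\to(d)_k$. Hence, for every $\gamma>0$ and with $\bm u^\gamma=(u_1^\gamma,\dots,u_n^\gamma)$,
\begin{equation}\label{asy}
Q_k(\bm u;\psi_*)\sim c_{n,k}\sum_{|I|=k}\prod_{i\in I}p_i,\qquad
Q_k(\bm u^\gamma;\psi_0)\sim\gamma^k\sum_{|I|=k}\prod_{i\in I}p_i .
\end{equation}

\section{Comparison results}

The relations \eqref{asy} show how much reliability can be lost at the right end of the support. We prove that the corrections which are necessary there are sufficient everywhere.

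\subsection{Lifetimes of $2$-out-of-$n$ systems}

A smaller copula increases the middle terms of \eqref{Q2} but decreases the last one. The first lemma uses the convexity of $\psi^{1/d}$ to bound the net effect.

\begin{lemma}\label{lemkey}
Let $\psi$ be an $n$-generator and let $\bm t\in[0,\infty)^n$ have sum $S$. Let $g\ge0$ be decreasing and convex with $g(0)=1$. If
\[
C_\psi(\bm u)\le g(S)^d\quad\mbox{and}\quad C_\psi(\bm u^{(i)})\le g(S-t_i)^d,\quad i=1,\dots,n,
\]
then $Q_2(\bm u;\psi)\ge\Delta_{\bm t}(g^d)-d\,g(S)^{d-1}\Delta_{\bm t}g$.
\end{lemma}
\begin{proof}
Let $a_0,\dots,a_n$ be the affine functions on $[0,1]$ with
\begin{align*}
a_0(0)&=C_\psi(\bm u)^{1/d},& a_0(1)&=g(S),\\
a_i(0)&=C_\psi(\bm u^{(i)})^{1/d},& a_i(1)&=g(S-t_i),\quad i\ge1 .
\end{align*}
They are increasing, and $0\le a_0\le a_i$. Put
\[
P=1-\sum_{i=1}^na_i^d+d\,a_0^d,\qquad \ell=1-\sum_{i=1}^na_i+d\,a_0 .
\]
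Then $P(0)=Q_2(\bm u;\psi)$ and $P(1)=\Delta_{\bm t}(g^d)$. Applying \eqref{cvx} to $\psi^{1/d}$ and the vector $(\phi(u_i))_i$ gives $\ell(0)\ge0$. Applying it to $g$ gives $\ell(1)=\Delta_{\bm t}g\ge0$. Therefore
\[
P'\le d\,a_0^{d-1}\Big(d\,a_0'-\sum_{i=1}^na_i'\Big)=d\,a_0^{d-1}[\ell(1)-\ell(0)]\le d\,g(S)^{d-1}\Delta_{\bm t}g .
\]
Integration over $[0,1]$ completes the proof.
\end{proof}

The first theorem compares two dependent samples with the same margins.

\begin{theorem}\label{thfactor}
Let $\bm X\sim(F_1,\dots,F_n;\psi_1)$ and $\bm Y\sim(F_1,\dots,F_n;\psi_2)$. If $\psi_1$ is log-concave and $\phi_2\circ\psi_1$ is sub-additive, then
\[
\bar F_{Y_{n-1:n}}(x)\ge\frac{n-2}{n-1}\,\bar F_{X_{n-1:n}}(x)\quad\mbox{for all }x .
\]
For any margins with a common right endpoint, finite or not, no larger constant is valid for $(\psi_1,\psi_2)=(\psi_0,\psi_*)$.
\end{theorem}
\begin{proof}
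Apply Lemma \ref{lemkey} with $\psi=\psi_2$, $g=\psi_1^{1/d}$ and $t_i=\phi_1(u_i)$. By \eqref{Q2}, it suffices to show that
\begin{equation}\label{fac}
d^2g(S)^{d-1}\Delta_{\bm t}g\le\Delta_{\bm t}\psi_1 .
\end{equation}
This is clear if $g(S)=0$. Otherwise $g'$ is locally Lipschitz on $(0,S)$, because $-\psi_1'$ is convex for $n\ge3$. Convexity and log-concavity of $g$ give $0\le gg''\le(g')^2$ almost everywhere. Thus
\[
\psi_1''=d(d-1)g^{d-2}(g')^2+d\,g^{d-1}g''\ge d^2g^{d-1}g''\ge d^2g(S)^{d-1}g''
\]
almost everywhere on $(0,S)$. So $\psi_1-d^2g(S)^{d-1}g$ is convex on $[0,S]$, and \eqref{cvx} yields \eqref{fac}. Sharpness follows from \eqref{asy} with $k=2$ and $\gamma=1$.
\end{proof}

To recover the usual stochastic order we need a finer estimate. In the rest of this subsection,
\[
\varepsilon=\frac1d,\qquad\sigma=\sqrt{1-\varepsilon},\qquad\kappa=d(1-\sigma)=\frac1{1+\sigma}.
\]
Since $\sigma\ge1/\sqrt2$, we have $\varepsilon\le1/2<\kappa<\sigma<1$.

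\begin{lemma}\label{lemexp}
Let $\psi$ be an $n$-generator and let $\bm t\in[0,\infty)^n$ have sum $S$. Put
\[
\pi(z)=1-\sum_{i=1}^ne^{-z(S-t_i)}+d\,e^{-zS}.
\]
If $C_\psi(\bm u)\le e^{-S}$ and $C_\psi(\bm u^{(i)})\le e^{-(S-t_i)}$ for all $i$, then $Q_2(\bm u;\psi)\ge\pi(\sigma)$.
\end{lemma}
\begin{proof}
We may assume $S>0$. By Lemma \ref{lemkey} with $g(x)=e^{-\varepsilon x}$, it suffices to prove
\begin{equation}\label{goal}
\pi(1)-\pi(\sigma)\ge d\,e^{-(1-\varepsilon)S}\pi(\varepsilon).
\end{equation}

We first reduce \eqref{goal} to the case of equal coordinates. Put $\tau=S/n$ and let $\pi_0$ be the function $\pi$ for the vector $(\tau,\dots,\tau)$. Then $\pi(0)=\pi_0(0)=0$ and
\[
\pi'(z)=e^{-zS}A(z),\qquad\pi_0'(z)=d\,S\,e^{-zS}(e^{z\tau}-1),
\]
where $A(z)=\sum_i(S-t_i)(e^{zt_i}-1)$. The numbers $w_i=t_i(S-t_i)$ are ordered like the $t_i$, because $w_i-w_j=(t_i-t_j)(S-t_i-t_j)$. Hence $\sum_iw_i(t_i-\tau)\ge0$ by Chebyshev's sum inequality. The convex function
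\[
A'(z)e^{-z\tau}=\sum_iw_ie^{z(t_i-\tau)}
\]
thus has nonnegative derivative at $0$ and increases on $[0,\infty)$. Since $A(z)$ and $e^{z\tau}-1$ both vanish at $0$, their quotient increases too. So $\rho=\pi'/\pi_0'\ge0$ is increasing. As $\varepsilon<\sigma$,
\[
\pi(1)-\pi(\sigma)\ge\rho(\sigma)[\pi_0(1)-\pi_0(\sigma)]\quad\mbox{and}\quad\pi(\varepsilon)\le\rho(\sigma)\pi_0(\varepsilon).
\]
It remains to prove \eqref{goal} for $\pi_0$.

After multiplication by $e^{n\tau}$, this inequality reads $H(\tau)\ge0$, where
\[
H(\tau)=n\,e^{(1+\kappa)\tau}-\left[d\,e^{(1+\varepsilon)\tau}+n\,e^{\tau}+d\,e^{(1+\varepsilon)\kappa\tau}\right]+nd\,e^{\varepsilon\tau}-d(d-1).
\]
The three exponents in the bracket lie strictly between $\varepsilon$ and $1+\kappa$. So the coefficients of $H$, ordered by exponent, change sign three times. By Descartes' rule for exponential sums \citep[Part V, Problem 77]{PS}, $H$ has at most three real zeros, counted with multiplicity. Using $d(1+\varepsilon)=n$ and $1-\kappa=\sigma\kappa$, we find
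\[
H(0)=H'(0)=0,\qquad H''(0)=n\left[\sigma^2\kappa^2-(1-\kappa)^2\right]=0 .
\]
Thus $H$ has no positive zero. It is positive for large $\tau$, and hence for all $\tau>0$.
\end{proof}

This gives the exact change of shape that offsets negative Archimedean dependence.

\begin{theorem}\label{thshape}
Let $\bm X\sim(F_1^\gamma,\dots,F_n^\gamma;\psi_0)$ and $\bm Y\sim(F_1,\dots,F_n;\psi)$, where $\gamma>0$ and $\psi$ is submultiplicative. Then
\[
\gamma\le\sqrt{\frac{n-2}{n-1}}\quad\Rightarrow\quad X_{n-1:n}\le_{st}Y_{n-1:n}.
\]
For any margins with a common right endpoint, the order fails for $\psi=\psi_*$ and every larger $\gamma$.
\end{theorem}
\begin{proof}
Lemma \ref{lemexp} applies with $t_i=-\log u_i$. Since $\pi$ is increasing,
\[
Q_2(\bm u;\psi)\ge\pi(\sigma)\ge\pi(\gamma)=Q_2(\bm u^\gamma;\psi_0).
\]
The last assertion follows from \eqref{asy}.
\end{proof}

We next leave the margins unchanged and add one component. Both samples may now be dependent.

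\begin{theorem}\label{thspare}
Let $\bm X\sim(F_1,\dots,F_{n-1};\psi_1)$ and $\bm Y\sim(F_1,\dots,F_n;\psi_2)$, where $F_n\le F_i$ for all $i$. If $\psi_1$ is log-concave and $\phi_2\circ\psi_1$ is sub-additive, then $X_{n-2:n-1}\le_{st}Y_{n-1:n}$.
\end{theorem}
\begin{proof}
Fix $x$, and put $s_i=\phi_1(u_i)$ and $y=s_1+\cdots+s_{n-1}$. Since $s_n=\max_is_i$, every sum of $n-1$ of the numbers $s_1,\dots,s_n$ is at least $y$. If $y=0$, then $\bar F_{X_{n-2:n-1}}(x)=0$. If $\psi_1(y)=0$, then all $C_{\psi_2}(\bm u^{(i)})$ vanish and $\bar F_{Y_{n-1:n}}(x)=1$.

In the remaining case, choose $\eta>0$ with $\psi_1(y)=e^{-\eta y}$. By log-concavity,
\[
\psi_1(v)\ge e^{-\eta v}\ \mbox{ for }v\le y,\qquad\psi_1(v)\le e^{-\eta v}\ \mbox{ for }v\ge y .
\]
Put $t_i=\eta s_i$, $L=\eta y$ and $M=\sum_{i<n}(e^{t_i}-1)$. The first inequality gives
\[
F_{X_{n-2:n-1}}(x)=\psi_1(y)+\sum_{i<n}[\psi_1(y-s_i)-\psi_1(y)]\ge e^{-L}(1+M).
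\]
The second, with sub-additivity, shows that Lemma \ref{lemexp} applies to $\psi_2$ and $\bm t$. Therefore
\[
F_{Y_{n-1:n}}(x)\le1-\pi(\sigma)=e^{-\sigma L}\Big[1+e^{-\sigma t_n}\sum_{i<n}(e^{\sigma t_i}-1)\Big].
\]
Let $z=L/d$. Then $z\le t_n$, $(1-\sigma)L=\kappa z$, and $d(e^z-1)\le M$ by convexity. Also $e^{ct}-1\le c(e^t-1)$ for $0\le c\le1$. As $\kappa<\sigma$, we get
\[
e^LF_{Y_{n-1:n}}(x)\le e^{\kappa z}+e^{(\kappa-\sigma)z}\sigma M\le1+\kappa(e^z-1)+\sigma M\le1+M .
\]
Hence $F_{Y_{n-1:n}}(x)\le F_{X_{n-2:n-1}}(x)$.
\end{proof}

We now return to the model \eqref{els}, which we denote by $\mathbb{ELS}(\lambda,\bm\theta,\alpha;F_b,\psi)$ when the generator is $\psi$. Let $F_b$ be absolutely continuous with $0<F_b<1$ on $(0,\infty)$, and let $\tilde r_b=F_b'/F_b$. The following corollary replaces Theorem 3.8(i) of \cite{DK}.

\begin{corollary}\label{corels}
Let $\bm X\sim\mathbb{ELS}(\lambda,\bm\theta,\alpha;F_b,\psi_1)$ and $\bm Y\sim\mathbb{ELS}(\lambda,\bm\delta,\beta;F_b,\psi_2)$. Assume that $w^2\tilde r_b(w)$ is increasing, $\bm\theta\succeq^w\bm\delta$, $\psi_1$ is log-concave and $\phi_2\circ\psi_1$ is sub-additive.
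\begin{itemize}
\item[(i)] If $\beta=\alpha$, then $\bar F_{Y_{n-1:n}}\ge\frac{n-2}{n-1}\bar F_{X_{n-1:n}}$.
\item[(ii)] If $\psi_1=\psi_0$ and $\beta\ge\alpha\sqrt{(n-1)/(n-2)}$, then $X_{n-1:n}\le_{st}Y_{n-1:n}$.
\item[(iii)] If $\beta=\alpha$, $\psi_2$ is an $(n+1)$-generator and $\bm Y$ is extended within its model by a component of scale $\delta_{n+1}\ge\max_{i\le n}\delta_i$, then $X_{n-1:n}\le_{st}Y_{n:n+1}$.
\end{itemize}
For every such baseline, the constants in (i) and (ii) are best possible and the extra component in (iii) cannot be omitted.
\end{corollary}
\begin{proof}
Let $\bm Z\sim\mathbb{ELS}(\lambda,\bm\delta,\alpha;F_b,\psi_1)$. Then $X_{n-1:n}\le_{st}Z_{n-1:n}$. This is the common-generator Theorem 3.10 of \cite{DK}, and we include the short argument. Fix $x>\lambda$. The function $\theta\mapsto-\alpha\log F_b((x-\lambda)/\theta)$ is increasing and concave, since its derivative is $\alpha w^2\tilde r_b(w)/(x-\lambda)$ at $w=(x-\lambda)/\theta$. The inverse of $-\log\psi_1$ is increasing and concave too. So $t_i=\phi_1(F_i(x))$ is an increasing concave function of $\theta_i$. The function $\bm t\mapsto\Delta_{\bm t}\psi_1$ is Schur-concave because $\psi_1$ is convex. It is increasing because it is the probability that $RD_i<t_i$ for at least two indices. Hence Lemma \ref{lemMO} applies.

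Now compare $\bm Z$ with $\bm Y$ by Theorems \ref{thfactor}, \ref{thshape} and \ref{thspare}. For optimality, take $\bm\theta=\bm\delta$ and $(\psi_1,\psi_2)=(\psi_0,\psi_*)$.
\end{proof}

Here is a numerical instance in which the uncorrected order fails.

\begin{counterexample}\label{cex1}
Take $n=3$, $F_b(w)=w/(1+w)$, $\bm\theta=\bm\delta=(1,1,1)$, $\alpha=\beta=1$, $\psi_1(x)=e^{-x}$ and $\psi_2(x)=(1-x)_+^2$. All hypotheses of Theorem 3.8(i) of \cite{DK} hold, so that theorem asserts $X_{2:3}\le_{st}Y_{2:3}$. At $x=\lambda+9/7$ all margins equal $9/16$, and
\[
\bar F_{X_{2:3}}(x)=\frac{833}{2048}>\frac38=\bar F_{Y_{2:3}}(x).
\]
\end{counterexample}

\cite{DK} allow either generator to be the log-concave one. If only $\psi_2$ is log-concave, none of the three corrections is available in general.

\begin{counterexample}
Let $\psi_1(x)=e^{-\sqrt x}$ and $\psi_2=\psi_0$, so that $\phi_2\circ\psi_1(x)=\sqrt x$ is sub-additive. For identical margins $u=1-p$ and $p\to0$,
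\[
Q_2(\bm u;\psi_1)=1-n\,u^{\sqrt d}+d\,u^{\sqrt n}\sim\sqrt{nd}\,(\sqrt n-\sqrt d)\,p .
\]
For any fixed number of independent components with margins $u^\beta$, the corresponding probability is $O(p^2)$.
\end{counterexample}

Nor can the Archimedean structure be replaced by negative dependence alone.

\begin{counterexample}
Let $U_i=(J_i-1+V_i)/n$, where $\bm J$ is a uniform random permutation of $1,\dots,n$ and the $V_i$ are independent uniform variables, independent of $\bm J$. This vector is negatively associated \citep{JP}, so its copula lies below the independence copula. But $U_{n-1:n}\le1-1/n$ almost surely. Hence Theorems \ref{thfactor} and \ref{thshape} fail for this copula with every positive constant.
\end{counterexample}

\subsection{Lifetimes of $k$-out-of-$n$ systems}

Let $2\le k<n$. The benchmark is now an independent sample. The first result allows arbitrary margins.

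\begin{theorem}\label{thk}
Let $\bm X\sim(F_1,\dots,F_n;\psi_0)$ and $\bm Y\sim(F_1,\dots,F_n;\psi)$, where $\psi$ is log-concave. Then
\[
\bar F_{Y_{n-k+1:n}}(x)\ge c_{n,k}\,\bar F_{X_{n-k+1:n}}(x)\quad\mbox{for all }x .
\]
For any margins with a common right endpoint, no larger constant is valid for $\psi=\psi_*$.
\end{theorem}
\begin{proof}
The function $r=-\psi'/\psi=f_1/\psi$ is increasing where $\psi>0$. At such a point $y$, let $E_y$ be expectation under the law of $R$ reweighted by $(1-y/R)_+^d/\psi(y)$. Jensen's inequality gives
\begin{equation}\label{fk}
\frac{f_k(y)}{\psi(y)}=(d)_k\,E_y(R-y)^{-k}\ge(d)_k\left[E_y(R-y)^{-1}\right]^k=c_{n,k}\,r(y)^k .
\end{equation}

With $t_i=\phi(u_i)$, define an auxiliary sequence of $n$ trials. Put $K_0=0$. Given the past and $K_{i-1}=z$, draw $A_i$ with survival function $s\mapsto\psi(z+s)/\psi(z)$. Call trial $i$ a success if $A_i<t_i$, and set $K_i=z+\min(A_i,t_i)$. Then $\psi(K_i)>0$ almost surely, so the trials are well defined.

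The conditional probability of a success is $1-\psi(z+t_i)/\psi(z)\ge1-u_i$. Generating the $A_i$ by inversion from independent uniform variables, we see that the probability $q$ of at least $k$ successes satisfies $q\ge Q_k(\bm u;\psi_0)$.

On the other hand, a failure contributes the factor $\psi(z+t_i)/\psi(z)$ to the law of the trials, and a success with $A_i=s$ contributes $r(z+s)\psi(z+s)/\psi(z)$. These factors telescope. Splitting according to the first $k$ successes gives, in the notation of \eqref{Qk},
\[
q=\sum_{|I|=k}\int_{\mathcal B_I}r(y_1)\cdots r(y_k)\,\psi(y_k)\,\mathrm d\bm s ,
\]
where the integrand is $0$ if $\psi(y_k)=0$. Since $y_1\le\cdots\le y_k$, the integrand is at most $r(y_k)^k\psi(y_k)$. By \eqref{Qk} and \eqref{fk}, $c_{n,k}\,q\le Q_k(\bm u;\psi)$. Sharpness follows from \eqref{asy}.
\end{proof}

For identical margins we can change the shape and the number of components together. Put
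\begin{equation}\label{nu}
a=n-k+1,\qquad\nu_j=\frac{(a+j)(d-j)}{d}=a+\frac{j(k-2-j)}{d},\quad j=0,\dots,k-1 .
\end{equation}
Note that $a\ge2$ and $\prod_j\nu_j=c_{n,k}(n)_k$. Let $E_0,\dots,E_{k-1}$ be independent standard exponential variables. The next lemma gives a bound that does not involve the generator.

\begin{lemma}\label{lemconv}
If $\psi$ is a submultiplicative $n$-generator and $0<u<1$, then
\[
1-Q_k((u,\dots,u);\psi)\le P\Big(\sum_{j=0}^{k-1}E_j/\nu_j\ge-\log u\Big).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lemMN}, the left side equals $P(D_{k:n}\ge t/R)$, where $t=\phi(u)$. The vector $\bm D$ is an exponential sample divided by its sum. The normalized spacings of that sample form another exponential sample with the same sum \citep{R}. By exchangeability, $aD_{k:n}$ therefore has the law of
\[
\sum_{j=0}^{k-1}w_jD_{j+1},\qquad w_j=\frac a{a+j}\in(0,1].
\]
Represent these coordinates by stick-breaking:
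\[
D_{j+1}=B_0\cdots B_{j-1}(1-B_j),\qquad B_j=e^{-E_j/(d-j)} .
\]
Put $W_j=1-\sum_{i<j}w_iD_{i+1}$ and $\Phi(v)=P(W_k^d\le v)$.

Since $w_0=1$, we have $W_k=B_0\zeta$, where $\zeta\in(0,1]$ depends only on $B_1,\dots,B_{k-1}$. As $B_0^d$ is uniform on $(0,1)$, the function $\Phi(v)=E\min(1,v/\zeta^d)$ is increasing and concave. Conditioning on $R$, and then using Jensen's inequality and submultiplicativity, we obtain
\begin{equation}\label{jen}
P(D_{k:n}\ge t/R)=E\,\Phi\big((1-at/R)_+^d\big)\le\Phi(\psi(at))\le\Phi(u^a).
\end{equation}

Next, $W_j\ge1-\sum_{i<j}D_{i+1}=B_0\cdots B_{j-1}$. With the weighted arithmetic--geometric mean inequality, this gives
\[
W_{j+1}=W_j-w_jB_0\cdots B_{j-1}(1-B_j)\ge W_j(1-w_j+w_jB_j)\ge W_jB_j^{w_j}.
\]
Hence $W_k^d\ge\exp(-a\sum_jE_j/\nu_j)$, and $\Phi(u^a)\le P(\sum_jE_j/\nu_j\ge-\log u)$. Together with \eqref{jen}, this proves the lemma.
\end{proof}

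The two factors of $\nu_j$ move in opposite directions. As a result, these rates are less spread out than those of an independent sample.

\begin{lemma}\label{lemp}
With $c=c_{n,k}^{1/k}$, we have $(ca,c(a+1),\dots,cn)\succeq^p(\nu_0,\dots,\nu_{k-1})$.
\end{lemma}
\begin{proof}
The factors $a+j$ and $d-j$ have the constant sum $a+d=2n-k$. The values of the smaller factor, in increasing order, are $q_l=a-1+\lfloor l/2\rfloor$, $l=1,\dots,k$. Thus $\nu_{l:k}=q_l(a+d-q_l)/d$. Put
\[
x_l=\log\frac{\nu_{l:k}}{c(a+l-1)},\qquad P_i=x_1+\cdots+x_i .
\]
Then $P_0=P_k=0$, and we must show that all $P_i\ge0$.

Since $a\ge2$, we have $2q_l\ge a+l-1$, and hence $(q_l+1)/(a+l+1)\le q_l/(a+l-1)$. As $q_{l+2}=q_l+1$, it follows that $x_{l+2}\le x_l$. So $P_i$ is concave along the even indices and along the odd indices. It suffices to prove $P_1\ge0$ and $P_{k-1}\ge0$.

The first inequality follows from the arithmetic--geometric mean inequality:
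\[
\frac{\nu_{1:k}}a=1-\frac{k-1}{ad}\ge1-\frac{k-1}{2d}\ge c .
\]
For the second, if $k$ is odd, then $\nu_{k:k}=\nu_{k-1:k}$. If $k$ is even, then
\[
\frac{\nu_{k:k}}{\nu_{k-1:k}}=\frac{q_k^2}{q_k^2-1}\le\frac n{n-1},
\]
because $q_k=n-k/2\ge(n+1)/2\ge\sqrt n$. In both cases $x_k\le x_{k-1}$. So $x_k$ is the least of the $x_l$, whose sum is $0$, and $P_{k-1}=-x_k\ge0$.
\end{proof}

These two lemmas lead to a necessary and sufficient condition.

\begin{theorem}\label{thiff}
Let $2\le k<n$, $k\le m\le n$ and $\gamma>0$. Let $X_1,\dots,X_m$ be independent with distribution function $F^\gamma$, and let $\bm Y\sim(F,\dots,F;\psi)$ have $n$ components. The following are equivalent.
\begin{itemize}
\item[(i)] $X_{m-k+1:m}\le_{st}Y_{n-k+1:n}$ for every submultiplicative $n$-generator $\psi$.
\item[(ii)] The same order holds for every log-concave $n$-generator $\psi$.
\item[(iii)] $\gamma^k(m)_k\le c_{n,k}(n)_k$.
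\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). For (ii)$\Rightarrow$(iii), take $\psi=\psi_*$ and let $p=1-F(x)\to0$. As in \eqref{asy}, the two survival functions are asymptotic to $\gamma^k\binom mkp^k$ and $c_{n,k}\binom nkp^k$.

Assume (iii). The ratios $\gamma(m-k+l)/[c(n-k+l)]$ increase with $l=1,\dots,k$, and their product is at most $1$. Hence each initial product is at most $1$. With Lemma \ref{lemp}, this gives
\[
(\gamma(m-k+1),\dots,\gamma m)\succeq^p(ca,\dots,cn)\succeq^p(\nu_0,\dots,\nu_{k-1}).
\]
Let $u=F(x)\in(0,1)$. By Lemmas \ref{lemconv} and \ref{lemBP},
\[
F_{Y_{n-k+1:n}}(x)\le P\Big(\sum_{j=0}^{k-1}\frac{E_j}{\gamma(m-j)}\ge-\log u\Big).
\]
The sum has the law of the $k$th smallest of the variables $-\log F(X_i)$, which are independent and exponential with rate $\gamma$. So the right side equals $F_{X_{m-k+1:m}}(x)$, and (i) follows.
\end{proof}

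For $m=n$, the theorem shows that the largest admissible exponent is $c_{n,k}^{1/k}$. For $\gamma=1$, it determines the number of extra components.

\begin{corollary}
For $k\ge2$, put $e_k=\lfloor k/2\rfloor$, except that $e_3=2$. Let all components have the same distribution. For every $m\ge k$, a $k$-out-of-$(m+e_k)$ system with a submultiplicative generator has a stochastically larger lifetime than the independent $k$-out-of-$m$ system. No smaller number of extra components has this property for all $m$, even for log-concave generators.
\end{corollary}
\begin{proof}
Let $n=m+e_k$. By Theorem \ref{thiff}, we need $(m)_k\le\prod_j\nu_j$. Here $(m)_k$ is the product of the $k$ consecutive integers starting at $a-e_k$. By \eqref{nu}, $\nu_j\ge a$ for $j\le k-2$, and $\nu_{k-1}=a-(k-1)/d\ge a-1$.

If $k$ is even or $k=3$, pairing the factors symmetric about $a$ gives $(m)_k\le(a-1)a^{k-1}\le\prod_j\nu_j$.

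If $k\ge5$ is odd, the same pairing gives $(m)_k\le a^k(1-a^{-2})$. Keeping the terms $j=1$, $k-3$ and $k-1$ of \eqref{nu}, and using $2(k-3)\ge k-1$, we get
\[
a^{-k}\prod_j\nu_j\ge\Big(1+\frac{k-3}{ad}\Big)^2\Big(1-\frac{k-1}{ad}\Big)\ge1-\Big(\frac{k-1}{ad}\Big)^2\ge1-\frac1{a^2}.
\]

Conversely, for $n=m+e$ with $e$ fixed and $m\to\infty$,
\[
\frac{(m)_k}{c_{n,k}(n)_k}=1+\frac kn\Big(\frac{k-1}2-e\Big)+O(n^{-2}),
\]
so $e\ge(k-1)/2$ is necessary. For $k=3$ and $e=1$, this ratio equals $(n-1)^2/[n(n-2)]>1$.
\end{proof}

\section{Conclusion}

Passing to a smaller Archimedean copula can reduce the reliability of a $2$-out-of-$n$ system. When the larger copula has a log-concave generator, the worst relative loss over all margins is exactly $1/(n-1)$. Against independence, we found the optimal change of shape for $k=2$ and arbitrary margins, the optimal factor for all $2\le k<n$ and log-concave generators, and the exact trade-off between shape and size for identical margins. In each case the worst behaviour occurs at the right end of the support under the generator $(1-x)_+^{n-1}$.

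Two questions remain open. We do not know whether Theorem \ref{thshape} holds when independence is replaced by a general log-concave generator $\psi_1$ with $C_\psi\le C_{\psi_1}$. Nor do we know whether the exponent $c_{n,k}^{1/k}$ suffices for heterogeneous margins when $k\ge3$.

\end{document}
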